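# Structure Learning of Similar Ising Models: The Sample Complexity Exponent at Weak Coupling

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies exact recovery of two zero-field ferromagnetic Ising models on $p$ nodes whose graphs agree on a known cluster. All edges have the same known weight $\lambda$, and each graph has at most $k$ edges and degree at most $d$. The exponential part of the sample complexity is governed by an explicit function $\Phi(\lambda,k,d)$ built from the Curie–Weiss magnetization. It equals $4.66\ldots\lambda^2k$ when the degree bound is slack, and approaches $4\lambda d$ when the edge bound is slack. For $\lambda\le1$ and error probability $\delta\le1/8$, order $\lambda^{-2}[\log(p/\delta)+e^{\Phi}\log(k/\delta)]$ samples suffice. If at least $\max\{d,\sqrt p\}$ nodes lie outside the cluster, the same order is necessary with $\Phi$ replaced by $(1-O(\lambda^\alpha))\Phi$, for any fixed $\alpha\in(0,1)$. The two conditions then agree within constant factors whenever $\lambda\le k^{-1/3-\varepsilon}$ or $\lambda\le d^{-1/2-\varepsilon}$, for fixed $\varepsilon>0$. The necessary conditions also show that the factor $e^{2\lambda d}$ in earlier sufficient conditions is too small in general.**

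## I. Introduction

A graphical model records which random variables interact directly, and structure learning asks for this graph given independent samples. Related populations, such as subtypes of one disease, often give rise to graphs that coincide on some nodes. Sihag and Tajer [1] formalized this setting for pairs of Ising models with edge weight $\lambda$, at most $k$ edges, and neighborhood weight at most $\zeta=\lambda d$. This paper determines how the required number of samples depends on these three parameters when the coupling is weak.

Information-theoretic bounds for a single graph go back to Santhanam and Wainwright [2]. Further necessary conditions appear in [3] and, for approximate recovery, in [4]. Up to polynomial factors, the bounds in [3] grow as $e^{\lambda d}$ for bounded degree and as $e^{\lambda\sqrt{2k}}$ for a bounded number of edges. Another construction in [3] joins two nodes by many paths of length two. With $k$ edges it gives $(\cosh2\lambda)^{k/2}$, whose exponent is about $\lambda^2k$ for small $\lambda$. Efficient algorithms for general couplings are analyzed in [5]–[7]. Their guarantees are exponential in $\zeta$, even when few edges are available, and [6] lists the optimal coefficient of $\zeta$ as unknown.

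Joint estimation of related graphs is treated algorithmically in [8], [9] and information-theoretically in [1], [10]. The conditions in [1] leave a gap of a factor $d$ when $\lambda=O(1/d)$, and of a factor $k$ when $\lambda=O(1/\sqrt k)$ and $\zeta$ is bounded. At larger couplings their exponents differ. For the edge-bounded class, the necessary condition has exponent at most $\lambda\sqrt k$, while the sufficient condition has exponent $2\zeta$, which may be as large as $2\lambda k$.

We treat both classes with one exponent $\Phi$. For equal, known, positive weights, we prove a sufficient condition with exponent $\Phi+O(\lambda)$. When at least $\max\{d,\sqrt p\}$ nodes lie outside the shared cluster, we prove necessary conditions that match this exponent as $\lambda\to0$. They match the whole sample complexity, within constants, when $\lambda\le k^{-1/3-\varepsilon}$ or $\lambda\le d^{-1/2-\varepsilon}$. The main step is an extremal result: at weak coupling, the best way to spend $k$ edges on polarizing the neighbors of a node is, to leading order, to arrange those neighbors in cliques of one particular size.

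Several tools are borrowed. The extremal result starts from Thompson's mean-field inequality [11]; a related extremal problem under a degree bound is solved in [12]. The decoder combines correlation screening and neighborhood search, as in [13], with conditional likelihood, as in [14]. Its analysis uses the interaction screening functions of [5]. The hard instances build on the clique and path ensembles of [2], [3].

## II. Graph Model

Let $V=\{1,\dots,p\}$ with $p\ge2$. A graph $\mathcal G=(V,E)$ defines the distribution

$$P_{\mathcal G}(x)\propto\exp\Big(\lambda\sum_{(u,v)\in E}x_ux_v\Big),\qquad x\in\{-1,1\}^p,$$

where $\lambda>0$ is known. Each edge is counted once, as in [2]. If the double sum in [1] is read as counting each edge twice, $\lambda$ should be replaced by $2\lambda$ below.

Write $\mathcal N(u)$ for the neighborhood of $u$, and $d_u$ for its degree. For $S\subseteq V$, put $h_S=\lambda\sum_{v\in S}x_v$. The *local field* at $u$ is $h_u=h_{\mathcal N(u)}$. Given the other spins, $x_u$ has probability $e^{x_uh_u}/(2\cosh h_u)$.

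## III. Problem Formulation

### A. Graph Similarity Models

Fix $\eta\in(0,1)$, $\gamma\in[0,1]$, and integers $1\le d\le k\le p^2$. A known cluster $V_c$ contains $\lfloor\eta p\rfloor$ nodes, and $\bar q=p-\lfloor\eta p\rfloor$ nodes lie outside it. Call a graph *admissible* if it has at most $k$ edges and maximum degree at most $d$.

**Definition 1.** *The class $\mathcal I_\eta^{d,k}$ consists of the pairs of admissible graphs that induce the same subgraph on $V_c$, this subgraph having at most $\lfloor\gamma k\rfloor$ edges.*

Both classes of [1] are special cases.

- **Degree-bounded class:** take $k=pd$ and $\gamma=1$.
- **Edge-bounded class** with neighborhood weight at most $\zeta$: take $d=\min\{\lfloor\zeta/\lambda\rfloor,k\}$.

From now on $\zeta=\lambda d$.

### B. Recovery Criteria

A decoder receives $n$ independent samples from each model and outputs a pair of graphs. Its error is the largest probability, over $\mathcal I_\eta^{d,k}$, that the output differs from the true pair. Fix $\delta\in(0,1/8]$, and let $n^*$ be the least $n$ for which some decoder has error at most $\delta$.

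The letters $c,C$ denote positive absolute constants that may change between occurrences. A subscript $\alpha$ allows dependence on $\alpha$.

## IV. Main Results

Let $m(b)$ be the largest solution of $m=\tanh(bm)$, the Curie–Weiss magnetization. Let $z_*\approx1.0887$ be the positive root of $\sinh2z=4z$, which maximizes $\tanh^2(z)/z$. Set

$$m_*=\tanh z_*\approx0.7964,\qquad b_*=z_*/m_*\approx1.367,\qquad \kappa=8m_*^2/z_*\approx4.661 .$$

The proofs use only $m_*>0.78$, $b_*>4/3$ and $\kappa>4$. Define

$$b_0=\max\{b_*,\,2\lambda k/d\},\qquad d_0=2\lambda k/b_0\le d,$$

$$\Phi=4\lambda d_0\,m(b_0)=\begin{cases}\kappa\lambda^2k,&2\lambda k\le b_*d,\\[2pt] 4\lambda d\;m(2\lambda k/d),&2\lambda k> b_*d.\end{cases}\tag{1}$$

Since $\Phi=8\lambda^2k\tanh^2(z)/z$ at $z=b_0m(b_0)$, we have

$$3\min\{\lambda d,\lambda^2k\}\le\Phi\le\min\{4\lambda d,\kappa\lambda^2k\}.\tag{2}$$

Formula (1) has a simple interpretation. Spend the $k$ edges on dividing $d_0$ nodes into cliques of size $b_0/\lambda$. A further node joined to all of them feels a field of about $\Phi/4$. Reversing two such nodes therefore costs a factor of about $e^{-\Phi}$, and some pairs of graphs can be told apart only by observing such a reversal.

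**TABLE I.** Summary for fixed $\delta$, large $k$, and $\bar q\ge\max\{d,\sqrt p\}$.

| Regime | Stated in [1]: necessary; sufficient | Order of $n^*$ proved here |
|---|---|---|
| $\lambda=\Theta(1/d)$ | $d^2\log p$; $d^3\log p$ | $d^2\log p$ |
| $\lambda=\Theta(1/\sqrt k)$ | $k\log p$; $e^{2\zeta}k^2\log p$ | $k\log p$ |
| $d=k$, $\lambda\le k^{-1/3-\varepsilon}$ | exponents at most $\lambda\sqrt k$; $2\lambda k$ | $\lambda^{-2}[\log p+e^{\kappa\lambda^2k}\log k]$ |
| $\lambda\le k^{-1/3-\varepsilon}$ or $\lambda\le d^{-1/2-\varepsilon}$ | exponents at most $\lambda d$; $2\lambda d$ | $\lambda^{-2}[\log p+e^{\Phi}\log k]$ |

### A. Sufficient Conditions

**Theorem 1 (Class $\mathcal I_\eta^{d,k}$).** *For every $\lambda>0$,*

$$n^*\le C\Big[\coth^2(\lambda)\log\frac p\delta+\frac{e^{\Phi+C\lambda}}{\lambda^2}\log\frac k\delta\Big].$$

*If $\lambda\le1$ and $2\lambda k\le b_*d$, the bound holds with $(1-c\lambda)\Phi$ in place of $\Phi$.*

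The proof is in Appendices A and B. There are three regimes.

1. **$\lambda=O(1/d)$ or $\lambda=O(1/\sqrt k)$.** Here $\Phi$ is bounded, and $O(\lambda^{-2}\log(p/\delta))$ samples suffice. This removes the extra factors $d$ and $k$ in [1]. The second case needs no bound on $\zeta$.
2. **$\zeta\ge2\lambda^2k/b_*$.** The exponent is $\kappa\lambda^2k$. Raising the weight bound beyond about $1.463\lambda^2k$ has no effect on it.
3. **$\zeta<2\lambda^2k/b_*$.** Both constraints matter. As $k$ grows, the coefficient of $\zeta$ rises along the Curie–Weiss curve from $4m_*\approx3.19$ to $4$.

### B. Necessary Conditions

**Theorem 2 (Weak coupling).** *Fix $\alpha\in(0,1)$ and assume $\bar q\ge\max\{d,\sqrt p\}$. For every $\lambda>0$,*

$$n^*\ge c_\alpha\Big[\coth^2(\lambda)\log\frac p\delta+\frac{e^{(1-C_\alpha\lambda^\alpha)\Phi}}{\lambda^2}\log\frac k\delta\Big].$$

*The first term is necessary without any assumption on $\bar q$.*

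The second term is informative only for small $\lambda$. The next bound covers larger couplings.

**Theorem 3 (General coupling).** *Assume $\bar q\ge d$. Let $J\ge6$ be an even integer such that $r=\lfloor\min\{d-J^2,\;k/J^2-1\}\rfloor\ge1$. Then*

$$n^*\ge\frac{1}{128\lambda^2}\exp\big\{4\lambda r\tanh((J-4)\lambda)\big\}\log\frac1\delta .$$

Both theorems are proved in Appendix C. They compare with earlier work as follows.

1. **$\lambda\to0$ and $d=k$.** The exponent is $(4.66\ldots)\lambda^2k$ to leading order. The clique and path ensembles of [3] give $\lambda\sqrt{2k}$ and $\lambda^2k$.
2. **$\lambda$ fixed, $\eta=1/2$, $p=k=d^2\to\infty$.** Corollary 2 below gives $n^*=e^{(4+o(1))\zeta}$. The sufficient conditions in [1, Theorems 1 and 2] equal $e^{(2+o(1))\zeta}$ here, so they cannot hold as stated. Our ensembles vary only one graph, so the same applies to the known-weight conditions in [2, Theorems 3(a) and 4(a)].

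The last point can be checked directly at $\lambda=1$. Join four nodes to $d-1$ others, and add one of two perfect matchings on the four. The two distributions agree unless the four spins split two against two. This event has probability $O((\cosh4)^{-d})$, and $\cosh4>e^2$.

### C. Exact Sample Complexity

**Corollary 1 (Constant factors).** *Fix $\varepsilon>0$ and assume $\bar q\ge\max\{d,\sqrt p\}$. If $\lambda\le k^{-1/3-\varepsilon}$ or $\lambda\le d^{-1/2-\varepsilon}$, then*

$$n^*=\Theta\Big(\frac1{\lambda^2}\Big[\log\frac p\delta+e^{\Phi}\log\frac k\delta\Big]\Big),\tag{3}$$

*with constants depending only on $\varepsilon$.*

The power $1/3$ cannot be lowered. Suppose $d=k$, $\lambda\to0$, $\lambda^3k\to\infty$, $\delta$ is fixed, and $\log p=o(e^\Phi)$. Then the second part of Theorem 1 shows that (3) overestimates $n^*$ by an unbounded factor.

The decoder of Theorem 1 treats the two graphs separately. In the range of Corollary 1, the shared cluster therefore saves at most a constant factor in samples.

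**Corollary 2 (Exponent).** *Consider a sequence of problems with $\delta$ fixed, $\bar q\ge\max\{d,\sqrt p\}$, $d\to\infty$, and $\Phi/\log\log p\to\infty$. Then $\log(\lambda^2n^*)=\Theta(\Phi)$. If also $\lambda\to0$ or $k/d\to\infty$, then*

$$\log(\lambda^2n^*)=(1+o(1))\,\Phi .$$

The corollaries are proved in Appendix D.

## V. Conclusion

For equal, known ferromagnetic weights, and with enough nodes outside the shared cluster, the single function $\Phi$ describes how the edge bound and the degree bound together control recovery at weak coupling. Two questions are not settled here. When $\lambda$ is bounded away from zero and $k=O(d)$, we obtain the exponent only within a constant factor. Also, our decoder searches over neighborhoods, and we do not claim that it runs in polynomial time.

## Appendix A: Local Fields

We use the Griffiths–Kelly–Sherman (GKS) inequalities [15]. With nonnegative couplings and fields, products of spins have nonnegative means and covariances. Their means are therefore nondecreasing in every coupling and field.

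We also use Thompson's inequality [11]. If nonnegative fields $t_w$ are added, the means $m_w=\mathbb Ex_w=\tanh z_w$ satisfy

$$0\le z_w\le t_w+\lambda\sum_{v\in\mathcal N(w)}m_v.\tag{4}$$

To see this, multiply the couplings at $w$ by $s\in[0,1]$. By GKS,

$$\frac{dm_w}{ds}=\lambda\sum_{v\in\mathcal N(w)}\big(m_v-m_w\mathbb Ex_wx_v\big)\le\lambda(1-m_w^2)\sum_{v\in\mathcal N(w)}m_v,$$

and each $m_v$ is largest at $s=1$. Divide by $1-m_w^2$ and integrate.

Put $m_0=m(b_0)$ and $z_0=b_0m_0$. Then $m_0=\tanh z_0$ and $z_0\ge z_*$.

**Lemma 1.** *There is $\mu\in[0,m_0)$, equal to $0$ if $b_0=b_*$, with the following property. Let $f(z)=(\tanh z-\mu)_+/z$, $f(0)=0$, and $f_0=f(z_0)$. Then for all $z,z'\ge0$,*

$$f(z)\le\sqrt2f_0,\qquad f(z)\tanh z'+f(z')\tanh z\le2f_0m_0 .$$

*Proof.* Define $\mu$ by

$$m_0-\mu=m_0\Big(\frac{\sinh2z_0}{2z_0}-1\Big)^{-1}.$$

Since $\sinh2z_0\ge4z_0$, with equality when $z_0=z_*$, this $\mu$ has the stated range. Differentiation shows that $f(z)\tanh z$ is stationary at $z_0$.

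By Cauchy–Schwarz, both claims follow from

$$\frac{f(z)^2}{f_0^2}+\frac{\tanh^2z}{m_0^2}\le2.\tag{5}$$

Use the variable $t=\tanh^2z$, and put $t_0=m_0^2$ and $g(t)=f(z)^2$. Stationarity gives $g'(t_0)=-g(t_0)/t_0<0$. Thus (5) says that $g$ lies below its tangent line $\ell$ at $t_0$.

On $(\mu^2,1)$, write $g=FR^2$ with $F=t/z^2$ and $R=1-\mu/\sqrt t$. Derivatives are in $t$. We have

$$F'=\frac{2z-\sinh2z}{2z^3},$$

which is negative and decreasing in $z$, by its power series. So $F$ is positive, decreasing and concave, while $R$ is positive, nondecreasing and concave. It follows that $f=\sqrt F\,R$ is concave in $t$. Hence $I=\{t\in(\mu^2,1):g'(t)\le0\}$ is an interval that contains $t_0$ and has right endpoint $1$.

On $I$ we have $2FR'\le-F'R$, and therefore

$$g''=F''R^2+4F'RR'+2FR'^2+2FRR''\le3F'RR'\le0 .$$

So $g\le\ell$ on $I$. To the left of $I$, the function $g$ is nondecreasing and $\ell$ is decreasing, so $g\le\ell$ there too. ∎

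Let $\Psi=\Phi$, except that when $\lambda\le1$ and $2\lambda k\le b_*d$ we let $\Psi=(1-c\lambda)\Phi$, for a sufficiently small $c\le1/2$.

**Lemma 2.** *For every admissible graph, node $u$, and $s\ge0$,*

$$\mathbb P(|h_u|>\Psi/4+5s)\le2e^{-s}.$$

*Proof.* By symmetry and Markov's inequality, it suffices to show $\log\mathbb Ee^{h_u/5}\le\Psi/20$.

Add a field $t\ge0$ at each node of $S=\mathcal N(u)$. Since $m_w\le\mu+f(z_w)z_w$, inequality (4) gives

$$\sum_{w\in S}m_w\le\mu d+t\sum_{w\in S}f(z_w)+\lambda\sum_{w\in S}\sum_{v\in\mathcal N(w)}f(z_w)m_v .$$

Group the double sum by edges and apply Lemma 1. Each of the $d_u$ edges at $u$ appears once, because $u\notin S$, and contributes at most $\sqrt2f_0$. Every other edge contributes at most $2f_0m_0$. Thus

$$\sum_{w\in S}m_w\le\mu d+2f_0m_0\lambda k+d_uf_0\big[\sqrt2(t+\lambda)-2m_0\lambda\big].$$

We have $2f_0m_0\lambda k=f_0z_0d_0=(m_0-\mu)d_0$. Also $\mu d=\mu d_0$, since either $\mu=0$ or $d=d_0$. The first two terms therefore sum to $m_0d_0$.

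The left side is the derivative in $t$ of $\log\mathbb E\exp(t\sum_{w\in S}x_w)$, where the expectation is at zero field. Integrating over $[0,\lambda/5]$ gives

$$\log\mathbb Ee^{h_u/5}\le\frac\Phi{20}-\frac{f_0}{5}\big(2m_0-1.1\sqrt2\big)\lambda^2d_u.\tag{6}$$

Since $2m_0>1.56>1.1\sqrt2$, this proves the case $\Psi=\Phi$.

In the remaining case, $f_0$ and $m_0$ are absolute constants and $\Phi=\kappa\lambda^2k$. If $d_u\ge\lambda k$, the subtracted term in (6) is at least a constant times $\lambda\Phi$. If $d_u<\lambda k$, then deterministically $h_u/5\le\lambda^2k/5=(4/\kappa)\Phi/20$, and $4/\kappa<1$. ∎

## Appendix B: Proof of Theorem 1

In this appendix, $a\gtrsim b$ and $b\lesssim a$ mean $a\ge ce^{-C\lambda}b$. Let $\varphi(t)=\operatorname{sgn}(t)(1-e^{-|t|})$, so that $\varphi'(t)=e^{-|t|}$.

**Lemma 3.** *Fix an admissible graph, a node $u$, and $S\subseteq V\setminus\{u\}$ with $|S|\le d$. Let $W=S\triangle\mathcal N(u)$, $\Delta=h_S-h_u$, and $T=\operatorname{sech}(h_u)\varphi(\Delta)$. Then*

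$$\mathbb ET^2\gtrsim\lambda^2|W|e^{-\Psi}.$$

*Proof.* Assume $W\neq\emptyset$, and write $\Delta=\lambda\sum_{w\in W}\epsilon_wx_w$ with $\epsilon_w=\pm1$. Let $A$ be the adjacency matrix, and put $K=(1+\lambda)(1+\Phi)$. From $\|A\|\le\min\{d,\sqrt{2k}\}$, $d\le k$ and (2), we get

$$\lambda\|A\|+\lambda^2d\le K.\tag{7}$$

Since $\Psi\ge\Phi/2$, every fixed power of $K$ is $\lesssim e^{\Psi/2}$. Put $R=\Psi/4+5\log(16K)$. Lemma 2 gives $\mathbb P(|h_u|>R)\le1/(8K)$.

Suppose first that $\mathbb P(|\Delta|>1)>1/(4K)$. Then

$$\mathbb ET^2\gtrsim e^{-2R}/K\gtrsim K^{-11}e^{-\Psi/2}\gtrsim Ke^{-\Psi}.$$

This suffices, because $\lambda^2|W|\le2\lambda^2d\le2K$. From now on assume $\mathbb P(|\Delta|>1)\le1/(4K)$.

*Step 1: a bound for each differing node.* For $w\in W$, define

$$\beta_w=\mathbb E\big[\operatorname{sech}(h_u)\operatorname{sech}(h_w)e^{-|\Delta|}\big],\qquad\sigma_w=\mathbb E\operatorname{sech}^2(h_w).$$

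We claim that

$$\beta_w^2\gtrsim e^{-\Psi}(1+K\sigma_w).\tag{8}$$

By Lemma 2, with probability at least $1/2$ we have both $|\Delta|\le1$ and $|h_u|,|h_w|\le\Psi/4+5\log16$. Hence $\beta_w\gtrsim e^{-\Psi/2}$, which proves (8) when $K\sigma_w\le1$.

If $K\sigma_w>1$, restrict the expectation to $\{|h_u|\le R,\ |\Delta|\le1\}$. This gives

$$\beta_w\ge e^{-R-1}\Big(\sigma_w-\frac3{8K}\Big)\ge\frac{e^{-R-1}}{2K}.$$

So $\beta_w^2\gtrsim K^{-12}e^{-\Psi/2}\gtrsim Ke^{-\Psi}$, and (8) follows.

*Step 2: test functions.* Put

$$\theta_w=\lambda A_{uw}x_u,\qquad h'_w=h_w-\theta_w,\qquad g_w=x_we^{-x_wh'_w}.$$

Neither $T$ nor $g_w$ depends on $x_u$. The law of the spins other than $x_u$, multiplied by $\operatorname{sech}h_u$, is proportional to the Ising model on $\mathcal G-u$. In that model $w$ has local field $h'_w$. Summing over $x_w$ therefore gives

$$\mathbb E[Tg_w]=\mathbb E\Big[\operatorname{sech}(h_u)\operatorname{sech}(h'_w)\,\frac{\varphi(\Delta)|_{x_w=1}-\varphi(\Delta)|_{x_w=-1}}2\Big].$$

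The fraction, multiplied by $\epsilon_w$, is at least $\lambda e^{-|\Delta|-2\lambda}$. Consequently

$$\epsilon_w\mathbb E[Tg_w]\ge\lambda e^{-3\lambda}\beta_w.\tag{9}$$

*Step 3: their second moments.* First, $\mathbb Eg_w^2\le e^{2\lambda}\mathbb Ee^{-2x_wh_w}=e^{2\lambda}$.

For distinct $v,w\in W$, condition on all spins except $x_v,x_w$. Their conditional law has the form $Z^{-1}\exp(a_vx_v+a_wx_w+\omega x_vx_w)$ with $\omega=\lambda A_{vw}$. The conditional mean of $g_vg_w$ is

$$\frac1Z\sum_{x_v,x_w}x_vx_we^{\theta_vx_v+\theta_wx_w-\omega x_vx_w}
=\frac4Z\big[\cosh\omega\sinh\theta_v\sinh\theta_w-\sinh\omega\cosh\theta_v\cosh\theta_w\big].$$

For every value of $x_v,x_w$, we have $Z\ge4e^{-3\lambda}\cosh h_v\cosh h_w$. By Cauchy–Schwarz,

$$|\mathbb Eg_vg_w|\lesssim(\lambda A_{vw}+\lambda^2A_{uv}A_{uw})\sqrt{\sigma_v\sigma_w}.$$

The nonnegative matrix in parentheses has spectral norm at most $K$, by (7). For any real coefficients $y_w$, it follows that

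$$\mathbb E\Big(\sum_{w\in W}y_wg_w\Big)^2\lesssim\sum_{w\in W}y_w^2(1+K\sigma_w).\tag{10}$$

Now take $y_w=\epsilon_w\beta_w/(1+K\sigma_w)$. Put $g=\sum_wy_wg_w$ and $\Gamma=\sum_w\beta_w^2/(1+K\sigma_w)$. By (9) and (10), $\mathbb E[Tg]\gtrsim\lambda\Gamma$ and $\mathbb Eg^2\lesssim\Gamma$. Cauchy–Schwarz and (8) give $\mathbb ET^2\gtrsim\lambda^2\Gamma\gtrsim\lambda^2|W|e^{-\Psi}$. ∎

**The decoder.** Process each graph separately, in two stages.

1. Keep the nodes whose empirical correlation with some other node is at least $\frac12\tanh\lambda$.
2. For each kept node $u$, consider the sets $S$ of at most $d$ other kept nodes. Choose one that maximizes the product over samples of $L_S=e^{x_uh_S}/(2\cosh h_S)$.

Output the pair of graphs with these neighborhoods, declaring the discarded nodes isolated. If the neighborhoods do not define a pair in the class, output any pair.

Let $V_+$ be the set of non-isolated nodes, so $|V_+|\le2k$. By GKS, adjacent nodes have correlation at least $\tanh\lambda$. An isolated node has correlation zero with every other node. By Hoeffding's inequality, stage 1 returns $V_+$ except with probability $p^2e^{-n\tanh^2(\lambda)/8}$. This is at most $\delta/4$ for the sample size in Theorem 1.

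For stage 2, fix $u$ and $S$, and let $\rho=\sum_{x_u}\sqrt{L_SL_{\mathcal N(u)}}$. Direct calculation gives

$$1-\rho^2=\frac{\sinh^2(\Delta/2)}{\cosh h_u\cosh(h_u+\Delta)}\ge\frac{T^2}4 .$$

Apply Markov's inequality to the square root of the likelihood ratio. The probability that $S$ scores at least as well as $\mathcal N(u)$ is at most

$$(\mathbb E\rho)^n\le e^{-n\mathbb ET^2/8}\le e^{-n\tau|W|},$$

where $\tau=ce^{-C\lambda}\lambda^2e^{-\Psi}$, by Lemma 3.

At most $(2k)^j$ subsets of $V_+$ have $|W|=j$. If $n\tau\ge\log(32k^2/\delta)$, the union bound over $u\in V_+$ and $S\subseteq V_+\setminus\{u\}$ is at most

$$2k\sum_{j\ge1}(2ke^{-n\tau})^j\le\delta/4 .$$

This bound concerns the deterministic set $V_+$, so both stages may use the same samples. Adding the errors of both stages and both graphs proves Theorem 1. ∎

## Appendix C: Proofs of Theorems 2 and 3

**Lemma 4.** *Let $\mathcal G^0,\dots,\mathcal G^L$ be distinct admissible graphs with no edge inside $V_c$. If $\mathrm{KL}(P_{\mathcal G^\ell}\|P_{\mathcal G^0})\le\vartheta$ for all $\ell\ge1$, then $n^*\ge\log(L/\delta)/(2\vartheta)$.*

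*Proof.* Pair each graph with the empty graph, which gives a member of $\mathcal I_\eta^{d,k}$. Take a decoder with error at most $\delta$. For some $\ell\ge1$, it outputs pair $\ell$ with probability at most $\delta/L$ under pair $0$. Under pair $\ell$, it does so with probability at least $1-\delta$. Data processing and $\delta\le1/8$ give

$$n\vartheta\ge(1-\delta)\log(L/\delta)-\log2\ge\tfrac12\log(L/\delta).\qquad∎$$

Apply Lemma 4 to the empty graph and the $p-1$ single edges at a fixed node outside $V_c$. The divergence is $\lambda\tanh\lambda-\log\cosh\lambda\le\min\{\lambda^2,1\}$. Hence

$$n^*\ge c\coth^2(\lambda)\log(p/\delta).\tag{11}$$

For the exponential term, define a *block* with parameters $r,N\ge1$ and $H\ge16$, where $H$ is divisible by $4$. It consists of:

- $r$ disjoint cliques of $N$ *leaves* each;
- $H$ *hubs*, each adjacent to every leaf;
- a perfect matching on the hubs.

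Let $\phi(j)$ be the mean of $\exp(j\lambda\sum_ix_i)$ under the Ising model on a single $N$-clique.

**Lemma 5.** *Suppose $Q$ disjoint blocks fit in $V\setminus V_c$ and form an admissible graph. With $J=\sqrt H$,*

$$n^*\ge\frac1{128\lambda^2}\Big(\frac{\phi(J)}{\phi(J-4)}\Big)^r\log\frac{QH}{4\delta}.$$

*Proof.* Call this graph $\mathcal G^0$. Within each block, group the matched pairs into quadruples. There are $L=QH/4$ quadruples in all. Label the $\ell$-th one so that its matching edges are $12$ and $34$. Replace them by $13$ and $24$ to obtain $\mathcal G^\ell$.

Exchanging hubs $2$ and $3$ maps one graph to the other, so their partition functions agree. The log-likelihood ratio is therefore

$$\log(P_{\mathcal G^\ell}/P_{\mathcal G^0})=\lambda(x_1-x_4)(x_3-x_2)\in\{0,\pm4\lambda\}.$$

It equals $-4\lambda$ exactly on $B=\{x_1=x_2=-x_3=-x_4\}$. The same exchange reverses its sign, so

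$$\mathrm{KL}(P_{\mathcal G^\ell}\|P_{\mathcal G^0})=4\lambda(1-e^{-4\lambda})P_{\mathcal G^0}(B)\le16\lambda^2P_{\mathcal G^0}(B).$$

Let $h$ be $\lambda$ times the sum of the leaf spins in this block. Given the leaves, the matched pairs are independent. Each has partition function $2e^\lambda G(h)$, where $G(h)=\cosh2h+e^{-2\lambda}$. Thus

$$P_{\mathcal G^0}(B\mid h)=\frac1{2G(h)^2}\le2e^{-4|h|}.$$

Let $\nu$ denote expectation for the $r$ independent cliques without hubs. The law of $h$ under $\mathcal G^0$ has density proportional to $G^{H/2}$ relative to $\nu$. For $h\ge0$,

$$(\log G^{H/2})'\ge H\tanh h\ge J\tanh(Jh).$$

So $G^{H/2}/\cosh(Jh)$ is nondecreasing in $|h|$. Chebyshev's association inequality gives

$$\mathbb Ee^{-4|h|}\le\frac{\nu[e^{-4|h|}\cosh Jh]}{\nu[\cosh Jh]}\le\frac{2\,\nu[\cosh((J-4)h)]}{\nu[\cosh Jh]}=2\Big(\frac{\phi(J-4)}{\phi(J)}\Big)^r .$$

Lemma 4 now applies with $\vartheta=64\lambda^2(\phi(J-4)/\phi(J))^r$. ∎

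**Proof of Theorem 3.** Take $Q=N=1$ and $H=J^2$. The block has $r+H\le d\le\bar q$ nodes and at most $H(r+1)\le k$ edges. Here $\phi(j)=\cosh(j\lambda)$, and convexity gives

$$\log\phi(J)-\log\phi(J-4)\ge4\lambda\tanh((J-4)\lambda).$$

Apply Lemma 5. ∎

**Lemma 6.** *Let $b=\lambda N\ge5/4$, $z=b\,m(b)$, and $J\ge4$. Then $z>0.8$ and*

$$\log\frac{\phi(J)}{\phi(J-4)}\ge4z-CJ\lambda-e^{-(J-4)z}.$$

*Proof.* The bound on $z$ follows from $\frac54\tanh0.8>0.8$.

We use the standard Gaussian linearization of the Curie–Weiss model (see [16]). Put $U(y)=y^2/2-b\log\cosh y$, and let $Y\ge0$ have density proportional to $e^{-U(y)/\lambda}$. Write $e^{\lambda s^2/2}\propto\int e^{-y^2/(2\lambda)+ys}\,dy$ for the spin sum $s$. Summing over spins and shifting $y$ by $j\lambda$ gives

$$\phi(j)=e^{-j^2\lambda/2}\,\mathbb E\cosh(jY).$$

Both $\cosh((J-4)y)$ and $\cosh(Jy)/\cosh((J-4)y)$ are nondecreasing for $y\ge0$. The association inequality, followed by Jensen's inequality, yields

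$$\log\frac{\phi(J)}{\phi(J-4)}\ge-4J\lambda+4\,\mathbb EY-\mathbb Ee^{-2(J-4)Y}.\tag{12}$$

The function $U'(y)=y-b\tanh y$ is convex on $[0,\infty)$ and vanishes at $0$ and $z$. Also $U'(z/2)=-(z/2)\tanh^2(z/2)$. With $c_1=\tanh^2(0.4)$, convexity gives $U'(y)/(y-z)\ge c_1$ for $y\ge z/2$, $y\ne z$, and $U''(z)\ge c_1$. Since $U'\le0$ on $[0,z]$ and $U''\le1$,

$$\frac{c_1}8(y-z)^2\le U(y)-U(z)\le\frac12(y-z)^2\qquad(y\ge0).$$

Comparison with Gaussian integrals gives $\mathbb E(Y-z)^2\le C\lambda$. In particular,

$$\mathbb Ee^{-2(J-4)Y}\le e^{-(J-4)z}+\mathbb P(Y<z/2)\le e^{-(J-4)z}+C\lambda .$$

It remains to bound $\mathbb EY$. For all $y\ge0$,

$$U'(y)\le U''(z)(y-z)+C(y-z)^2 .$$

For $y\ge z/2$ this is Taylor's theorem, because $U'''\le2b\operatorname{sech}^2(z/2)\le C$ there, using $b=z/\tanh z$. For $y<z/2$ it follows from $U'(y)\le0$, $U''(z)\le1$ and $|y-z|\ge0.4$.

Finally, $\int_0^\infty U'e^{-U/\lambda}\,dy=\lambda e^{-U(0)/\lambda}$, so $\mathbb EU'(Y)\ge0$. Taking expectations in the last display gives $\mathbb EY\ge z-C\lambda$. Substitute these estimates in (12). ∎

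**Proof of Theorem 2.** Put $s=\lambda d_0$, so that $3s\le\Phi\le4s$. Let $\lambda_\alpha$ be a sufficiently small constant, and take $C_\alpha\ge\lambda_\alpha^{-\alpha}$. If $s<40$ or $\lambda>\lambda_\alpha$, the theorem follows from (11) and $k\le p^2$. Otherwise, set

$$\epsilon=16\lambda^\alpha,\qquad H=4\lceil\lambda^{\alpha-1}\rceil,\qquad r=\lceil s/b_0\rceil,\qquad N=\lfloor(1-\epsilon)d_0/r\rfloor,$$

and $b=\lambda N$, $J=\sqrt H$. We choose $\lambda_\alpha$ so that $\epsilon\le1/160$, $H\ge16$, and $e^{-0.8(J-4)}\le\lambda$. Note that $H\lambda\le\epsilon/2$.

*Rounding.* We have $1/b_0\le r/s\le1/b_0+1/s<1$. Therefore

$$(1-2\epsilon)\frac sr\le b\le(1-\epsilon)b_0,\qquad\frac1b\le\frac1{b_0}+\frac1s+4\epsilon\le\frac45.\tag{13}$$

*Admissibility.* A block has $rN+H\le d_0\le d$ nodes, so its degrees are at most $d$. Since $H\le1/\lambda\le rN$, its number of edges is

$$r\binom N2+HrN+\frac H2\le rN\Big(\frac N2+H\Big)\le\frac{d_0\,[(1-\epsilon)b_0+\epsilon]}{2\lambda}\le k .$$

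Let $M=\min\{k,\bar q\}$ and $Q=\max\{1,\lfloor M/d_0^2\rfloor\}$. One block fits because $\bar q\ge d$. If $Q>1$, the $Q$ blocks together have at most $Qd_0^2\le M$ nodes and at most that many edges. So Lemma 5 applies.

*The exponent.* Parametrize $m=\tanh z$ and $1/b=\tanh(z)/z$. For $b\ge5/4$,

$$\Big|\frac{dm}{d(1/b)}\Big|=\frac{2z^2}{\sinh2z-2z}\le\frac3{2z}\le2 .$$

By (13), $m(b)\ge m(b_0)-2/s-8\epsilon$. Hence

$$4rb\,m(b)\ge4(1-2\epsilon)s\,m(b)\ge\Phi-8-40\epsilon s .$$

Lemma 6, together with $r\le s$ and $J\lambda\le8\lambda^\alpha$, now gives

$$r\log\frac{\phi(J)}{\phi(J-4)}\ge(1-C\lambda^\alpha)\Phi-8.\tag{14}$$

*The logarithm.* Since $k\le p^2\le\bar q^4$, we have $k\le M^4\le(2Qd_0^2)^4$. Moreover,

$$\log d_0\le\lambda^\alpha s+2\log\frac1\lambda,\qquad\log\frac1\lambda\le\frac{\log(H/4)}{1-\alpha}.$$

It follows that

$$\log\frac k\delta\le C_\alpha e^{\lambda^\alpha s}\log\frac{QH}{4\delta}.$$

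Combine this with (14) and Lemma 5, and absorb $e^{\lambda^\alpha s}$ into the exponent. This gives the second term of Theorem 2. Averaging with (11) completes the proof. ∎

## Appendix D: Proofs of the Corollaries

**Corollary 1.** Choose $\alpha<1$ with $1/(2+\alpha)\le1/3+\varepsilon$ and $1/(1+\alpha)\le1/2+\varepsilon$. Under either hypothesis, $\lambda\le1$, and (2) gives $\lambda^\alpha\Phi\le5$. Theorems 1 and 2 then agree within constant factors. ∎

**Corollary 2.** The hypotheses imply $p\to\infty$ and $\Phi\to\infty$. By (2) and $d\le k$, we have $\lambda\le\max\{1,\Phi/(3d)\}=o(\Phi)$. Since $\lambda\coth\lambda\le e^\lambda$, Theorem 1 gives $\log(\lambda^2n^*)\le(1+o(1))\Phi$.

For the lower bounds, pass to subsequences, so that either $\lambda\to0$ or $\lambda\ge\lambda_1>0$. In the first case, Theorem 2 gives $\log(\lambda^2n^*)\ge(1-o(1))\Phi$.

In the second case, use Theorem 3 and $\Phi\le4\lambda d$. With $J=6$, we have $r\ge d/36-37$, so $\log(\lambda^2n^*)=\Omega(\Phi)$. If also $k/d\to\infty$, then $r=d-J^2$ eventually for each fixed $J$. Hence

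$$\liminf\frac{\log(\lambda^2n^*)}{\Phi}\ge\tanh((J-4)\lambda_1).$$

Let $J\to\infty$. ∎
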